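# Limits of Sample Eigenvalues, Eigenvectors, and Principal Component Scores for Ultra-High Dimensional Data with Dependent Features

Claude

*Autonomous unpublished manuscript*

## Summary

Lee, Zou & Wright (2014) found the limits of sample eigenvalues and eigenvectors in a spiked model with independent coordinates, when $n$ and $p/n$ both diverge. We replace independence by a moment bound on one-dimensional projections, and replace sphericity by a condition that is both necessary and sufficient for spikes at or below the noise level. We then treat much weaker spikes, of order $(p/n)^{1/2}$, for which their theorem gives only degenerate limits. Under four moments and with no model for the dependence, we determine the exact edge of the noise spectrum, the eigenvalues that separate from it, and the associated eigenvectors and scores. The classical phase transition holds when two scalar functions of an observation concentrate. In general the threshold is different, and the covariance matrix does not determine it.

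**Some key words:** Dependent Features; Phase Transition; Principal Component Analysis; Random Matrix

## 1. Introduction

Principal component analysis is routinely applied when the number of features, $p$, far exceeds the number of samples, $n$. Such data often mix several populations and vary in quality between samples. No linear transformation need then make their coordinates independent, although most of the theory assumes that one does.

Lee et al. (2014) studied the regime $n\to\infty$, $\gamma=p/n\to\infty$. They assumed that the standardized population scores are independent and identically distributed with four moments, and that the non-spiked eigenvalues are nearly spherical. With unit noise level, a spike $c\gamma$ gives a sample eigenvalue near $(c+1)\gamma$, and the squared inner product of the sample and population eigenvectors is near $c/(c+1)$. Wang & Fan (2017) and Cai et al. (2020) obtained limiting distributions for large spikes.

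The phase transition of Baik et al. (2005) occurs at the smaller scale $\gamma^{1/2}$. For diverging $\gamma$ it was analysed by Bloemendal et al. (2016), Donoho & Feldman (2022) and Feldman (2023) with white noise, and by Seo (2026) with a general bounded noise spectrum. All of these papers use matrices with independent entries.

Dependent coordinates were allowed by Yata & Aoshima (2013), who gave sufficient conditions for consistency. Dinh et al. (2026) allow dependence when the effective rank is $o(n)$, and Fan et al. (2026) when $p\asymp n$. Both require all quadratic forms to concentrate.

In this paper we assume neither independence of the coordinates nor concentration of general quadratic forms. We first characterize when the limits of Lee et al. (2014) hold. Our main result then describes the phase transition, allowing the signal and the noise to depend on each other and $\gamma$ to diverge at any rate. To our knowledge, it is the first such result for general dependent features.

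## 2. Method

### 2.1. General Setting

Let the columns of $X=(x_1,\ldots,x_n)$ be independent copies of a centred vector $x\in\mathbb R^p$, whose law may change with $n$. Throughout, $n\to\infty$ and $p/n\to\infty$. Write $(\lambda_v,e_v)$ and $(d_v,u_v)$ for the ordered eigenpairs of $\Sigma=E(xx^T)$ and $n^{-1}XX^T$.

The number of spikes, $m\ge1$, is fixed. The spikes are comparable and distinct, meaning that $\lambda_1\asymp\lambda_m$ and $\liminf\lambda_v/\lambda_{v+1}>1$ for $v<m$. Decompose

$$x=\sum_{v\le m}\lambda_v^{1/2}\xi_ve_v+y,$$

where $y$ is orthogonal to $e_1,\ldots,e_m$. The signal $\xi=(\xi_1,\ldots,\xi_m)^T$ and the noise $y$ are uncorrelated but may be dependent. Put $Y=(y_1,\ldots,y_n)$, $B=E(yy^T)\ne0$, and

$$\tau=n^{-1}\operatorname{tr}B,\qquad s=(n^{-1}\operatorname{tr}B^2)^{1/2}.$$

Then $s^2\le\lambda_{m+1}\tau$. For unit white noise, $\tau\sim\gamma$ and $s\sim\gamma^{1/2}$.

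Let $r_v$ be the absolute uncentred correlation between the population scores $X^Te_v$ and the sample scores $X^Tu_v$. The shrinkage factor $\varsigma_v=(u_v^T\Sigma u_v/d_v)^{1/2}$ is the root mean square of a predicted score, given $X$, divided by that of the sample scores.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_q$ for the Euclidean, operator and $L^q$ norms. Random quantities converge in probability, and "with high probability" means with probability tending to one.

### 2.2. Main Results

**Condition 1.** There are constants $q>2$ and $L$ such that $\|\langle a,x\rangle\|_q\le L\|\langle a,x\rangle\|_2$ for all $a\in\mathbb R^p$.

**Condition 2.** We have $\lambda_{m+1}=o(\tau)$ and $\Delta=\max_{i,j\le n}|n^{-1}\langle y_i,y_j\rangle-\tau\delta_{ij}|=o_P(\tau)$.

The second requirement in Condition 2 says that the noise vectors form a nearly regular simplex, as in Hall et al. (2005).

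**Theorem 1.** *Assume Condition 1.*

*(i) If Condition 2 holds, then for $v\le m$,*

$$\frac{d_v}{\lambda_v+\tau}\to1,\qquad \langle e_v,u_v\rangle^2-\frac{\lambda_v}{\lambda_v+\tau}\to0,\qquad \max_{m<k\le n}\Big|\frac{d_k}{\tau}-1\Big|\to0. \tag{1}$$

*(ii) Conversely, if $\lambda_1=O(\tau)$ and (1) holds for all $v\le m$, then Condition 2 holds.*

All proofs are in the Supplementary Material. We also show there that part (i) fails if Condition 1 is weakened to uniform integrability of the squared standardized projections.

When $\lambda_1=o(\tau)$, the limits (1) do not distinguish the spikes from the noise. To pass to the scale $s$, let $x'$ be an independent copy of $x$, and define, for bounded functions $g$,

$$\chi(x)=\frac{|y|^2-n\tau}{ns},\qquad (Tg)(x)=\frac{E\{\langle y,y'\rangle^2g(x')\mid x\}}{\operatorname{tr}B^2}.$$

In particular, $(T1)(x)=y^TBy/\operatorname{tr}B^2$.

**Condition 3.** Condition 1 holds with $q=4$, $\lambda_{m+1}=o(s)$, and $\max_{i\ne j}n^{-1}|\langle y_i,y_j\rangle|=o_P(s)$. There are a constant $C_0$ and sets $\mathcal X=\mathcal X_n$, with $n\operatorname{pr}(x\notin\mathcal X)\to0$, on which $|\chi|\le C_0$ and $T1\le C_0$.

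By (S1) below, the requirement on the inner products is automatic if Condition 1 holds with some $q>4$.

For large $z$, the contraction principle gives a unique function $g_z$, with values in $[0,1]$ and vanishing outside $\mathcal X$, such that

$$1/g_z=z-\chi-Tg_z\quad\text{on }\mathcal X. \tag{2}$$

We suppose that $M(z)=\lim E\{\xi\xi^Tg_z(x)\}$ exists for all large $z$. By Lemma 4 below, this is always true along a subsequence.

A *weight* is a sequence of measurable functions $\omega:\mathbb R^p\to[c,1/c]$, with $c>0$ not depending on $n$. Define

$$b=\inf\big\{z:\ n\operatorname{pr}\{\chi(x)+\omega(x)+T(1/\omega)(x)>z\}\to0\text{ for some weight }\omega\big\}. \tag{3}$$

**Theorem 2.** *Assume Condition 3.*

*(i) The number $b$ is the exact upper edge of the noise:*

$$b=\inf\{z:\operatorname{pr}(\|n^{-1}YY^T\|>\tau+zs)\to0\}.$$

*Moreover, $M$ extends analytically to $(b,\infty)$.*

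*(ii) Suppose that $\lambda_k/s\to\theta_k\in[0,\infty)$ for $k\le m$. Put $\Theta=\operatorname{diag}(\theta_k)$ and $K(z)=\Theta^{1/2}M(z)\Theta^{1/2}$, and fix $v\le m$. If the $v$th largest eigenvalue of $K(z_v)$ equals one for some $z_v>b$, then*

$$(d_v-\tau)/s\to z_v.$$

*If this eigenvalue is also simple, with unit eigenvector $\phi$, then*

$$\frac{\tau}{s}\langle e_k,u_v\rangle^2\to\frac{\phi_k^2}{-\phi^TK'(z_v)\phi}\qquad(k\le m).$$

*If there is no such $z_v$, then $(d_v-\tau)/s\le b+o_P(1)$.*

*(iii) If $\lambda_m/s\to\infty$, then $(d_v-\tau)/\lambda_v\to1$ and $\langle e_v,u_v\rangle^2(\lambda_v+\tau)/\lambda_v\to1$ for $v\le m$.*

The limits become universal when $|y|^2$ and $y^TBy$ concentrate.

**Corollary 1.** *In Theorem 2(ii), suppose that $\chi\to0$ and $T1\to1$ uniformly on $\mathcal X$. Then $b=2$ and, with $\bar\theta_v=\max(\theta_v,1)$,*

$$\frac{d_v-\tau}{s}\to\bar\theta_v+\frac1{\bar\theta_v},\qquad \frac{\tau}{\lambda_v}\langle e_v,u_v\rangle^2\to1-\frac1{\bar\theta_v^{2}}\qquad(v\le m).$$

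The last theorem concerns the scores.

**Theorem 3.** *Let $v\le m$.*

*(i) We have $r_v\to1$ in Theorem 2(iii), and also in Theorem 1(i) if $\liminf\lambda_m/\tau>0$.*

*(ii) In the simple case of Theorem 2(ii), $r_v^2\to\phi_v^2/\{-\theta_v\phi^TK'(z_v)\phi\}$.*

*(iii) In Corollary 1, $r_v^2\to1-\bar\theta_v^{-2}$ and $(\tau/s)\varsigma_v\to\bar\theta_v$.*

Under Condition 3, the scores are therefore consistent throughout the range $s\ll\lambda_v\ll\tau$, although $u_v$ is asymptotically orthogonal to $e_v$ there.

### 2.3. Comparisons to existing asymptotic results

In the model of Lee et al. (2014), Condition 1 holds and Condition 2 reduces to $\lambda_{m+1}=o(\tau)$. Each of their sphericity conditions implies this, so Theorem 1 contains their Theorem 1. In the same model, Corollary 1 needs only $\lambda_{m+1}=o(s)$. These facts are verified in §S5.

For unit white noise, substituting $\lambda_v=\theta_v\gamma^{1/2}$ with $\theta_v>1$ in the finite $\gamma$ formula $\lambda_v\{1+\gamma/(\lambda_v-1)\}$ gives $\gamma+(\theta_v+\theta_v^{-1})\gamma^{1/2}+O(1)$. Corollary 1 thus justifies the finite $\gamma$ formulas on a finer scale than (1). This accounts for the finding of Lee et al. (2014) that those formulas fit their simulations with very small spikes better than their own limits do.

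The closest result to Corollary 1 is that of Seo (2026). It assumes independent entries with all moments, $p\asymp n^\alpha$, non-spiked eigenvalues bounded above and below, and supercritical spikes. We need none of these assumptions, but we do not obtain the rates of convergence proved there.

Corollary 1 allows strong dependence. For example, $y$ may consist of the pairs $2^{1/2}\{\cos(2\pi3^kU),\sin(2\pi3^kU)\}$ for a single uniform variable $U$, with $\xi$ formed from further frequencies. Then $\chi=0$ and $T1=1$, and Zygmund's inequality for lacunary series gives Condition 1 for every $q$. Alternatively, $y$ may equal $2^{1/2}(Z,0)$ or $2^{1/2}(0,Z)$ with equal probability, where $Z$ is a vector of independent signs. In that case quadratic forms do not concentrate.

Several ingredients come from earlier work. Equation (2) is the quadratic vector equation for Wigner-type matrices (Ajanki et al., 2017), and (3) adapts a variational formula of Lehner (1999). Our preliminary norm bound combines Tikhomirov (2018) with the decoupling in Vershynin (2012, Theorem 5.62). Guédon et al. (2017) give related bounds for isotropic vectors.

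The proof of Lemma 5 is a discrete form of the method of characteristics (von Soosten & Warzel, 2019). The moving barrier in Lemma 6 is in the spirit of Srivastava & Vershynin (2013) and Chafaï & Tikhomirov (2018), who assume tail bounds for projections of every rank. The finite rank calculations follow Benaych-Georges & Nadakuditi (2011). The new steps are Lemmas 5 and 6, which use only one-dimensional projections.

## 3. Numerical Study

We evaluate the limits in an example where the classical formulas fail. The values below come from the theorems and are not simulations.

Take $m=1$ and $\lambda_1=\theta s$. Let $\zeta$, $Z_0$ and the coordinates of $Z\in\mathbb R^{p-1}$ be independent symmetric signs. For $|\varrho|\le1$, set

$$\xi=(1+\varrho\zeta)^{1/2}Z_0,\qquad y=(1+\zeta\tau^{-1/2})^{1/2}Z,\qquad \tau=(p-1)/n.$$

This describes two batches whose noise variances differ by a vanishing amount. The covariance matrix does not depend on $\varrho$. Condition 1 holds for every $q$, $\chi=\zeta$, and $Tg\to Eg$ for functions $g$ of $\zeta$.

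The limiting solution of (2) is $g_z=1/(t-\zeta)$, so that

$$z=t+\frac{t}{t^2-1},\qquad M(z)=\frac{t+\varrho}{t^2-1}\qquad(t>3^{1/2}).$$

The weight $\omega=3^{1/2}-\zeta$ gives $b\le3^{3/2}/2$. Equality holds because $M'$ is unbounded near that point. An eigenvalue therefore separates exactly when $\theta>2/(3^{1/2}+\varrho)$. Table 1 shows that dependence can move the threshold in either direction.

**Table 1.** Limiting values for four distributions with the same covariance matrix. The last two columns use $\theta=3$.

| Distribution | Edge $b$ | Threshold for $\theta$ | $(d_1-\tau)/s$ | $r_1^2$ |
|---|---|---|---|---|
| Independent coordinates | 2.00 | 1.00 | 3.33 | 0.89 |
| Two batches, $\varrho=1$ | 2.60 | 0.73 | 4.27 | 0.92 |
| Two batches, $\varrho=0$ | 2.60 | 1.15 | 3.64 | 0.80 |
| Two batches, $\varrho=-1$ | 2.60 | 2.73 | 2.67 | 0.44 |

## Supplementary Material

### S1. Preliminary bounds

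In the proofs we may take $q\le4$. Call a centred vector *regular* if it satisfies Condition 1. Linear images of regular vectors are regular.

Let $a,a'$ be independent copies of a regular vector with covariance $W$. Minkowski's inequality in an eigenbasis of $W$, together with conditioning, gives

$$\big\||a|^2\big\|_{q/2}\le L^2\operatorname{tr}W,\qquad \|\langle a,a'\rangle\|_q\le L^2(\operatorname{tr}W^2)^{1/2}. \tag{S1}$$

These two bounds also hold when $q>4$.

**Lemma 1.** *Let $1<r\le2$, and let $\zeta_1,\ldots,\zeta_n$ be adapted to $(\mathcal F_l)$, with $E(|\zeta_l|^r\mid\mathcal F_{l-1})\le(A/n)^r$. With probability $1-O(n^{-4})$,*

$$\max_{t\le n}\Big|\sum_{l\le t}\{\zeta_l-E(\zeta_l\mid\mathcal F_{l-1})\}\Big|\le A\epsilon_n+C\max_l|\zeta_l|,$$

*where $\epsilon_n\to0$, and $\epsilon_n$ and the constants depend only on $r$.*

*Proof.* Take $A=1$ and $h=n^{-(r-1)/(2r)}$. Each event $|\zeta_l|>h$ has conditional probability at most $n^{-1-(r-1)/2}$. Hence $k$ or more of them occur with probability at most $n^{-k(r-1)/2}$. Choose $k\ge8/(r-1)$. The conditional means of the parts exceeding $h$ in absolute value contribute at most $(nh)^{1-r}$ in total.

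After centring, the remaining parts form a martingale with increments bounded by $2h$ and predictable variance at most $n^{1-r}h^{2-r}\le h$. By the inequality of Freedman (1975), its maximum modulus exceeds $h^{1/3}$ with probability at most $2\exp(-h^{-1/3}/4)$. ∎

**Lemma 2.** *Let $A=(a_1,\ldots,a_n)$ have independent, identically distributed regular columns with covariance $W$. Let $H$ be the off-diagonal part of $A^TA$, and put $\beta=n\|W\|$, $\rho=\max_i|a_i|^2$ and $\mu=\max_{i,j}|H_{ij}|$. For fixed $\eta>0$, with probability $1-O(1/n)$,*

$$\|H\|\le C\{(n\|A^TWA\|)^{1/2}+\mu\}, \tag{S2}$$

$$\|H\|\le C\{\beta+(\beta\rho)^{1/2}+\mu\}, \tag{S3}$$

$$\|A\|^2\le(1+\eta)\beta+C_\eta\rho. \tag{S4}$$

*Here $C$ depends only on $q$ and $L$. The other constants may also depend on $\eta$.*

*Proof.* Theorem 1 of Tikhomirov (2018) states that, if $W=I_k$, $n\ge2k$ and $2<q\le4$, then with probability at least $1-1/k$,

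$$\|n^{-1}AA^T-I_k\|\le C\{\rho/n+(k/n)^{1-2/q}\log^4(n/k)\}.$$

We claim that for any $W$, in dimension at most $k$ with $\log n\le k\le n/2$,

$$\|A\|^2\le\beta\{1+C(k/n)^c\}+C\rho \tag{S5}$$

with probability at least $1-4/k$, where $c>0$ depends on $q$.

To see this, scale so that $\|W\|=1$, and add independent $N(0,I_k-W)$ vectors to the columns. The new columns are regular with identity covariance. With probability at least $1-1/n$, all the added vectors have squared length at most $9k$. Given $A$, the new matrix has norm at least $\|A\|$ with probability at least $1/2$, as is seen by testing it on the leading singular vectors of $A$. Tikhomirov's theorem now gives (S5).

Fix $J\subset\{1,\ldots,n\}$ of size $k=\lfloor n/3\rfloor$, and condition on the columns indexed by $J$. The columns of $H_{J,J^c}$ are then independent and regular, with covariance $A_J^TWA_J$. By (S5), with probability $1-O(1/n)$,

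$$\|H_{J,J^c}\|^2\le U=C\Big(n\|A^TWA\|+\max_j\sum_iH_{ij}^2\Big).$$

By Markov's inequality, with probability $1-O(1/n)$ this bound fails for at most a tenth of the sets $J$. The average over $J$ of these blocks, padded with zeros, is $Hk(n-k)/\{n(n-1)\}$. Hence $\|H\|/5\le U^{1/2}+\|H\|/10$ for large $n$.

Lemma 1, applied conditionally on $a_j$ with $r=q/2$, gives $\sum_iH_{ij}^2\le C(na_j^TWa_j+\mu^2)$ for all $j$. This proves (S2). Since $\|A^TWA\|\le\|W\|(\rho+\|H\|)$, (S3) follows.

For (S4), the Paley–Zygmund inequality and (S1) give $\rho\ge\operatorname{tr}W/2$ outside an event of exponentially small probability. Split each column into its projection on the first $k=\lfloor\eta'n\rfloor$ eigenvectors of $W$ and a remainder. The two Gram matrices add up to $A^TA$. Apply (S5) to the first, with $\eta'$ small. The remainder has covariance of norm at most $\operatorname{tr}W/k\le2\rho/k$, so (S3) bounds its Gram matrix by $C_\eta\rho$. ∎

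### S2. Proof of Theorem 1

Put $f_v=(n\lambda_v)^{-1/2}X^Te_v$, $F=(f_1,\ldots,f_m)$ and $N=(n^{-1}Y^TY-\tau I)/s$. The largest entry of $F$ is $O_P(n^{1/q-1/2})$, so Lemma 1 gives $F^TF\to I_m$.

Let $w_v=(nd_v)^{-1/2}X^Tu_v$, which is the $v$th eigenvector of $n^{-1}X^TX$. Then

$$n^{-1}X^TX=\tau I+\sum_{k\le m}\lambda_kf_kf_k^T+sN, \tag{S6}$$

$$\langle e_k,u_v\rangle^2=\lambda_k\langle f_k,w_v\rangle^2/d_v,\qquad r_v=|\langle f_v,w_v\rangle|/|f_v|. \tag{S7}$$

Weyl's inequality gives $d_v=\tau+\lambda_v\{1+o_P(1)\}+O(s\|N\|)$ for $v\le m$, and $|d_v-\tau|\le s\|N\|$ for $m<v\le n$. If $s\|N\|=o_P(\lambda_m)$, the Davis–Kahan theorem and (S7) further give, for $v\le m$,

$$r_v\to1,\qquad (d_v-\tau)/\lambda_v\to1,\qquad \langle e_v,u_v\rangle^2(\lambda_v+\tau)/\lambda_v\to1. \tag{S8}$$

(i) Applying (S3) to $n^{-1/2}Y$ shows that, with high probability,

$$s\|N\|\le C\{\lambda_{m+1}+(\lambda_{m+1}\tau)^{1/2}+\Delta\}=o_P(\tau).$$

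The eigenvalue limits follow. By passing to subsequences, we may assume that $\lambda_m/\tau$ is bounded away from zero or that $\lambda_1=o(\tau)$. The eigenvector limit follows from (S8) in the first case and from (S7) in the second.

(ii) We may similarly assume that $\lambda_m\asymp\tau$ or that $\lambda_1=o(\tau)$. In the first case, (1) and (S7) give $\|w_vw_v^T-f_vf_v^T\|\to0$ for $v\le m$. In both cases, comparing (S6) with the spectral decomposition of $n^{-1}X^TX$ gives $s\|N\|=o_P(\tau)$. Hence $\Delta=o_P(\tau)$.

Write $\lambda=\lambda_{m+1}=O(\tau)$. Split $f_{m+1}=f'+f''$ into parts supported on the first and second halves of the sample, and put $a=n^{-1/2}Yf'$. Then $|a|^2=O_P(\tau)$ and $\langle e_{m+1},a\rangle=\lambda^{1/2}\{1/2+o_P(1)\}$. Also,

$$sf'^TNf''=n^{-1}\sum_{j>n/2}\lambda^{-1/2}\langle e_{m+1},y_j\rangle\langle a,y_j\rangle.$$

Given the first half, the summands are independent, with mean $\lambda^{1/2}\langle e_{m+1},a\rangle$ and $L^{q/2}$ norm at most $L^2\lambda^{1/2}|a|$. The right side is therefore $\lambda/4+o_P(\tau)$. The left side is $o_P(\tau)$, so $\lambda=o(\tau)$. ∎

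### S3. The noise on the scale $s$

Assume Condition 3, and rescale $x$ so that $ns=1$. Then $\operatorname{tr}B^2=1/n$ and $n\|B\|\to0$.

Write $D(g)=\operatorname{diag}\{g(x_i)\}$. From now on, $H$ is the off-diagonal part of $Y^TY$, so that $N=D(\chi)+H$. A subscript $t$ on $D$, or on the matrix $\Gamma$ below, denotes the leading $t\times t$ block. A subscript $J$ denotes the principal block indexed by $J$.

To treat signal and noise together, set $y_{n+v}=(n\lambda_v)^{-1/2}e_v$ for $v\le m$. For $j,k\le n+m$, define

$$\Gamma(g)_{jk}=n\,y_j^TE\{xx^Tg(x)\}y_k,\qquad a_j^t=(\langle y_j,x_i\rangle)_{i\le t}\quad(t<j,\ t\le n).$$

Thus $a_{n+v}^n=f_v$, and for $j\le n$ the vector $a_j^t$ is part of a column of $H$. All entries of these vectors are uniformly $o_P(1)$. Also, $\Gamma(g)_{ii}=Tg(x_i)$ for $i\le n$.

**Lemma 3.** *For every uniformly bounded deterministic sequence of functions $g$,*

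$$\big\|\Gamma(g)-D(Tg)\oplus E\{\xi\xi^Tg(x)\}\big\|=o_P(1).$$

*Proof.* By linearity, take $0\le g\le1$, so that $B_g=E\{yy^Tg(x)\}\preceq B$. The block $\Gamma_n(g)$ is the Gram matrix of the regular vectors $(nB_g)^{1/2}y_i$, whose covariance is at most $n\|B\|B$.

For these vectors, $\beta\le(n\|B\|)^2$, and $\rho\le C_0$ with high probability. By (S1), $E\mu^4\le L^8(n\|B\|)^4$. Hence (S3) shows that the off-diagonal part of $\Gamma_n(g)$ has norm $o_P(1)$.

The vector $c_v=E\{\xi_vg(x)y\}$ satisfies $|c_v|^2\le\|B\|$. Therefore

$$E\sum_{i\le n}\Gamma(g)_{i,n+v}^2=n^2c_v^TBc_v\to0.$$

The remaining block equals $E\{\xi\xi^Tg(x)\}$ exactly. ∎

Lemma 3 with $g=1$ and (S2) give, for deterministic index sets with $|J|\to\infty$,

$$\|H_{J,J}\|\le C(|J|/n)^{1/2}+o_P(1). \tag{S9}$$

**Lemma 4.** *Let $\psi$ be bounded on $\mathcal X$, let $0<u\le1$, and put $C_1=\sup_{\mathcal X}|\psi|+C_0+1$. There are measures $\nu_x$, equal to zero for $x\notin\mathcal X$ and probability measures on $[-C_1,C_1]$ otherwise, whose transforms $g_z(x)=\int(z-e)^{-1}\nu_x(de)$ satisfy*

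$$1/g_z=z-\psi-uTg_z\quad\text{on }\mathcal X\qquad(z>C_1).$$

*If a weight satisfies $\psi+\omega+uT(1/\omega)\le0$ on $\mathcal X$, then each $\nu_x$ is supported in $(-\infty,0]$, and $g_z\le1/\omega$ for $z>0$.*

*Proof.* Iterate the map $g\mapsto1_{\mathcal X}/(z-\psi-uTg)$, starting from zero. By Nevanlinna's representation, each subsequent iterate is, for $x\in\mathcal X$, the Stieltjes transform of a probability measure.

By induction, the denominator is analytic and has modulus greater than one for real $|z|>C_1$. The measures are therefore supported in $[-C_1,C_1]$. For $z>C_1$ the iterates increase. Hence the measures converge weakly, and the limiting transforms solve the equation.

Under the additional hypothesis, the same induction shows that the denominator is analytic and at least $z+\omega$ for $z>0$. The stated support and bound hold for every iterate, and they pass to the limit. ∎

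Write $\nu h(x)=\int h\,d\nu_x$. The next lemma controls quadratic forms in all the vectors $a_j^t$ at once. It uses the randomness of the first $t$ observations, so no concentration property of the $j$th observation is needed.

**Lemma 5.** *Let $\psi$ be uniformly bounded on $\mathcal X$, and let $t\le n$ satisfy $t/n\to u>0$. Take $\nu_x$ from Lemma 4, and let $N_t$ be the leading $t\times t$ block of $D(\psi)+H$. For every continuous $h$,*

$$\max_{j,k>t}\big|(a_j^t)^Th(N_t)a_k^t-u\Gamma(\nu h)_{jk}\big|=o_P(1).$$

*The same holds after maximizing over the $n$ cyclic relabellings of the sample.*

*Proof.* Work on the event that all $x_i$ lie in $\mathcal X$ and that $\|H\|$, $\|F\|$ and $\|\Gamma(1)\|$ are at most $C$. This event has high probability. On it, both terms in the statement are bounded by $C\sup|h|$, with the supremum taken over a fixed compact interval.

The functions $h(e)=(z-e)^{-1}$ with $z$ large span a dense subspace of the continuous functions on that interval. It therefore suffices to treat one such function. Put $g=g_z$, so that $0\le g\le2/z$. The constants $C$ below do not depend on $z$.

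Let $R_l$ be the inverse of the leading $l\times l$ block of

$$D(1/g)+(l/n)D(Tg)-H.$$

Then $\|R_l\|\le C/z$, and Lemma 4 gives $\|R_t-(z-N_t)^{-1}\|\to0$. Define

$$G^l_{jk}=(a_j^l)^TR_la_k^l,\qquad \sigma^l_{jk}=(R_la_j^l)^TD_l(Tg)R_la_k^l,$$

both equal to zero when $l=0$, and put

$$\mathcal E=\max_{0\le l\le n}\max_{j,k>l}\big|G^l_{jk}-(l/n)\Gamma(g)_{jk}\big|.$$

We know that $\mathcal E\le C/z$, and we must show that $\mathcal E=o_P(1)$.

Pass from $l-1$ to $l$ by first adding a row and column, and then raising the diagonal by $n^{-1}D_l(Tg)$. Block inversion and the resolvent identity give, for $j,k>l$,

$$G^l_{jk}-G^{l-1}_{jk}=\eta_{jl}\eta_{kl}/\pi_l-n^{-1}\sigma^l_{jk}+O(n^{-2}), \tag{S10}$$

where

$$\eta_{jl}=\langle y_j,x_l\rangle+G^{l-1}_{jl},\qquad \pi_l=\frac1{g(x_l)}+\frac{l-1}{n}Tg(x_l)-G^{l-1}_{ll}.$$

Lemma 3 and the definition of $\mathcal E$ give, uniformly in the indices,

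$$|\eta_{jl}|\le\mathcal E+o_P(1),\qquad |1/\pi_l-g(x_l)|\le C\mathcal E g(x_l)/z. \tag{S11}$$

Fix $j$ and $k$, and let $\mathcal F_l$ be generated by $y_j,y_k,x_1,\ldots,x_l$. Let $c_j\in\mathbb R^{n+m}$ be the $j$th coordinate vector plus $R_{l-1}a_j^{l-1}$, padded with zeros. Then $|c_j|\le C$ and $\eta_{jl}=\langle\sum_ic_{ji}y_i,x_l\rangle$.

For $l<\min(j,k)$, the observation $x_l$ is independent of $\mathcal F_{l-1}$. Lemma 3 therefore gives, uniformly,

$$nE\{\eta_{jl}\eta_{kl}g(x_l)\mid\mathcal F_{l-1}\}=c_j^T\Gamma(g)c_k=\Gamma(g)_{jk}+\sigma^{l-1}_{jk}+o_P(1).$$

Apply Lemma 1 with $r=2$ to the terms $\eta_{jl}\eta_{kl}g(x_l)$. To meet its hypothesis, set a term to zero unless $l<\min(j,k)$, $R_{l-1}$ is defined, and both $c_j^T\Gamma(1)c_j$ and $c_k^T\Gamma(1)c_k$ are at most a large constant. This restriction is $\mathcal F_{l-1}$-measurable, and on our event it changes no term that we use. Condition 1 then supplies the moment bound.

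A union bound over $j,k$ and (S11) yield, uniformly for $l<\min(j,k)$,

$$\sum_{i\le l}\eta_{ji}\eta_{ki}g(x_i)=\frac ln\Gamma(g)_{jk}+\frac1n\sum_{i\le l}\sigma^{i-1}_{jk}+O(\mathcal E^2)+o_P(1).$$

When $j=k$, the right side is at most $C$ with high probability. By (S11) and the Cauchy–Schwarz inequality, replacing $g(x_i)$ by $1/\pi_i$ on the left therefore changes the sum by at most $C\mathcal E/z$.

Now sum (S10). The terms involving $\sigma$ telescope to $O(1/n)$, leaving

$$\mathcal E\le C\mathcal E/z+C\mathcal E^2+o_P(1)\le C'\mathcal E/z+o_P(1).$$

Thus $\mathcal E=o_P(1)$ for large $z$.

Finally, all the error bounds above are invariant under relabelling, and each use of Lemma 1 fails with probability $O(n^{-4})$. The union bound therefore also covers the $n$ cyclic relabellings. ∎

Lemma 5 still permits a small number of stray eigenvalues. We exclude them by adding the observations in a fixed number of blocks.

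**Lemma 6.** *For every weight $\omega$ and every $0<\epsilon<1$, with high probability*

$$H\preceq D\{\omega+T(1/\omega)\}+3\epsilon I.$$

*Proof.* Put $\varphi=T(1/\omega)+\epsilon$. Let $\alpha\le\epsilon$ be the reciprocal of a large fixed integer, and put $t_l=\lfloor l\alpha n\rfloor$. Let $Q_l$ be the leading $t_l\times t_l$ block of

$$D(\omega+l\alpha\varphi)+2\epsilon I-H.$$

We show by induction that $Q_l\succ0$ with high probability. The case $l=1/\alpha$ is the lemma, and the case $l=1$ follows from (S9) for small $\alpha$. The constants $C$ below do not depend on $\alpha$ or $\epsilon$.

Suppose that $Q_l\succ0$. Set $t=t_l$, $u=l\alpha$, $J=\{t+1,\ldots,t_{l+1}\}$ and $A=(a_j^t)_{j\in J}$. Apply Lemmas 4 and 5 with $\psi=-\omega-(u+\alpha)\varphi$, which satisfies the last hypothesis of Lemma 4.

The leading $t\times t$ block of $Q_{l+1}$ is

$$2\epsilon I-N_t=Q_l+\alpha D_t(\varphi)\succeq\alpha D_t(\varphi)\succeq\alpha\epsilon I. \tag{S12}$$

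Call its inverse $R$. Let $P$ be the spectral projection of $N_t$ on $(\epsilon,\infty)$, and put $h(e)=1/\{2\epsilon-\min(e,\epsilon)\}$. Then $R\preceq h(N_t)+PRP$. We bound the two contributions by applying Lemma 2 conditionally on $x_1,\ldots,x_t$.

First consider the regular vectors $h(N_t)^{1/2}a_j^t$ for $j\in J$. They have $\beta\le C\alpha/\epsilon$ with high probability. Since $\nu h=g_{2\epsilon}\le1/\omega$, Lemma 5 bounds their squared lengths by $uT(1/\omega)(x_j)+o_P(1)$, uniformly in $j$. By Lemmas 3 and 5, their mutual inner products are uniformly $o_P(1)$. Hence (S3) gives

$$A^Th(N_t)A\preceq uD_J(\varphi)+\{C(\alpha/\epsilon)^{1/2}+o_P(1)\}I. \tag{S13}$$

Next consider the vectors $\pm\omega(x_j)^{-1/2}PR^{1/2}a_j^t$ for $j\in J$, with independent symmetric signs. They are centred, and they are regular because $\omega$ is bounded above and below. Their conditional covariance is

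$$n^{-1}PR^{1/2}\Gamma_t(1/\omega)R^{1/2}P.$$

By Lemma 3, $\Gamma_t(1/\omega)\preceq D_t(\varphi)$ with high probability. By (S12), the covariance is then at most $(n\alpha)^{-1}I$, so that $\beta\le1+o(1)$.

Apply Lemma 5 to a nonnegative continuous function that vanishes on $(-\infty,0]$ and equals one on $[\epsilon,\infty)$. Since the measures $\nu_x$ are supported in $(-\infty,0]$, this gives $\max_{j\in J}|Pa_j^t|=o_P(1)$. As $\|R\|\le1/(\alpha\epsilon)$, we have $\rho=o_P(1)$. Inequality (S4), with $\eta$ arbitrarily small, now gives

$$A^TPRPA\preceq\{1+o_P(1)\}D_J(\omega). \tag{S14}$$

By (S9), (S13) and (S14), the Schur complement of the leading block of $Q_{l+1}$ satisfies

$$D_J\{\omega+(u+\alpha)\varphi\}+2\epsilon I-H_{J,J}-A^TRA\succeq\{2\epsilon-C(\alpha/\epsilon)^{1/2}-o_P(1)\}I.$$

For small $\alpha$, it is positive definite with high probability. This completes the induction. ∎

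### S4. Proofs of Theorem 2, Corollary 1 and Theorem 3

*Proof of Theorem 2(i).* Lemma 6 and (3) give $\lambda_{\max}(N)\le b+o_P(1)$.

For the reverse inequality, take $\psi=\chi$ and $u=1$. Let $N^{(i)}$ be $N$ with row and column $i$ removed, and let $a^{(i)}$ be the removed column without its diagonal entry. Lemma 5 with $t=n-1$ and cyclic relabelling gives

$$\max_i\big|(a^{(i)})^Th(N^{(i)})a^{(i)}-T(\nu h)(x_i)\big|=o_P(1). \tag{S15}$$

For $z>\lambda_{\max}(N)$, block inversion gives

$$1/\{(z-N)^{-1}\}_{ii}=z-\chi(x_i)-(a^{(i)})^T(z-N^{(i)})^{-1}a^{(i)}. \tag{S16}$$

Combining these relations with (2) shows that

$$\max_i|h(N)_{ii}-\nu h(x_i)|=o_P(1) \tag{S17}$$

for $h(e)=(z-e)^{-1}$ with $z$ large. By density, (S17) holds for every continuous $h$.

Now suppose that $\lambda_{\max}(N)\le z$ with high probability. Take $h(e)=1/\{z+\epsilon-\min(e,z)\}$, and define a weight by $\omega=1/(\nu h)$ on $\mathcal X$ and $\omega=1$ elsewhere. On $\mathcal X$, the Cauchy–Schwarz inequality gives

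$$T(1/\omega)-T(\nu h)=T1_{\mathcal X^c}\le L^2C_0\operatorname{pr}(x\notin\mathcal X)^{1/2}\to0. \tag{S18}$$

Using (S15), (S17) and (S18) in (S16) at the point $z+\epsilon$, we obtain

$$\max_i\{\chi+\omega+T(1/\omega)\}(x_i)\le z+\epsilon+o_P(1).$$

The observations are independent, so $z+2\epsilon$ belongs to the set in (3). Since $\epsilon$ is arbitrary, $b\le z$.

Lemma 5 with $t=n$ gives $F^Th(N)F=E\{\xi\xi^T\nu h(x)\}+o_P(1)$. The matrix measures $E(\xi\xi^T\nu_x)$ have uniformly bounded support and convergent transforms, so they converge weakly. Their limit has no mass above $b$, because $\lambda_{\max}(N)\le b+o_P(1)$. Its transform is the required extension of $M$. It also follows that, locally uniformly on $(b,\infty)$,

$$F^T(z-N)^{-1}F\to M(z),\qquad F^T(z-N)^{-2}F\to-M'(z). \tag{S19}$$

∎

*Proof of Theorem 2(ii) and (iii).* Put $\Theta_n=\operatorname{diag}(\lambda_k/s)$ and $\tilde F=F\Theta_n^{1/2}$. By (S6), $\hat z=(d_v-\tau)/s$ is the $v$th eigenvalue of $N+\tilde F\tilde F^T$.

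For $z>\lambda_{\max}(N)$, the number of eigenvalues of this matrix above $z$ equals the number of eigenvalues of $\tilde F^T(z-N)^{-1}\tilde F$ above one. By (S19), the latter matrix tends to $K(z)$. The integral representation of $M$ shows that the positive eigenvalues of $K(z)$ decrease continuously and strictly to zero. Both assertions about $d_v$ follow.

Suppose that $\hat z\to z_v>b$, and put $c=\tilde F^Tw_v$. The eigenvector equation is $w_v=(\hat z-N)^{-1}\tilde Fc$. By (S19),

$$c=K(z_v)c+o_P(1),\qquad 1=-c^TK'(z_v)c+o_P(1).$$

In the simple case, this forces

$$c=\pm\{-\phi^TK'(z_v)\phi\}^{-1/2}\phi+o_P(1). \tag{S20}$$

By (S7), $\langle e_k,u_v\rangle^2=sc_k^2/d_v$. Also $d_v/\tau\to1$, since $s/\tau\le\lambda_{m+1}/s\to0$. This proves (ii).

Part (iii) follows from (S8), because $\|N\|=O_P(1)$ by (S9). ∎

*Proof of Corollary 1.* Let $g(z)=\{z-(z^2-4)^{1/2}\}/2$. By (S18), the function $g(z)1_{\mathcal X}$ solves (2) up to a uniformly vanishing error. By contraction, $g_z\to g(z)$ uniformly on $\mathcal X$ for large $z$. Hence $M(z)=g(z)I_m$.

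By (S17), the empirical spectral distribution of $N$ tends to the semicircle law on $[-2,2]$. The weight $\omega=1$ gives $b\le2$. Therefore $b=2$ and $\hat z\ge2-o_P(1)$.

For $\theta>1$, we have $g(\theta+\theta^{-1})=1/\theta$ and $-g'(\theta+\theta^{-1})=1/(\theta^2-1)$. The positive $\theta_k$ are distinct, so Theorem 2(ii) settles the case $\theta_v>1$.

If $\theta_v\le1$, then $\hat z\to2$. Fix $z>2$, and put $R=(z-N)^{-1}$ and $a=\Theta_nF^Tw_v$. The eigenvector equation gives

$$RFa=w_v-(z-\hat z)Rw_v.$$

The right side has length at most $2+o_P(1)$. By (S19), $|a|\le2|g'(z)|^{-1/2}+o_P(1)$. Multiplying the same equation by $F^T$ then gives

$$|F^Tw_v|\le2g(z)|g'(z)|^{-1/2}+(z-2)|g'(z)|^{1/2}+o_P(1).$$

Both deterministic terms vanish as $z\downarrow2$. Thus $F^Tw_v\to0$, and (S7) completes the proof. ∎

*Proof of Theorem 3.* The limits of $r_v$ follow from (S7), (S8), (S20) and the preceding proof. For the shrinkage factor, direct substitution gives

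$$(d_v\varsigma_v/s)^2=|\Theta_nF^Tw_v|^2+w_v^T\Gamma_n(1)w_v.$$

Under the assumptions of Corollary 1, the first term tends to $\bar\theta_v^2-1$. The second tends to one by Lemma 3. Since $d_v/\tau\to1$, the result follows. ∎

### S5. Two examples

*Independent coordinates.* Let $x=\sum_k\lambda_k^{1/2}Z_ke_k$, where the $Z_k$ are independent copies of a fixed standardized variable with finite fourth moment. Condition 1 holds with $q=4$.

Put $c_k=\lambda_k/(\operatorname{tr}B^2)^{1/2}$ for $k>m$, so that $\sum c_k^2=1$. Then

$$\chi=n^{-1/2}\sum_{k>m}c_k(Z_k^2-1),\qquad \frac{\langle y,y'\rangle}{ns}=n^{-1/2}\sum_{k>m}c_kZ_kZ_k'.$$

The squares of the first sums and the fourth powers of the second sums are uniformly integrable. To see this, split $Z_k^2-1$ and $Z_kZ_k'$ into bounded centred parts and centred remainders that are small in $L^2$ and $L^4$, respectively.

Union bounds now give $\Delta=o_P(s)$. Since $s^2\le\lambda_{m+1}\tau$, Condition 2 is equivalent to $\lambda_{m+1}=o(\tau)$. Moreover, $n\operatorname{var}(T1)\le C(\lambda_{m+1}/s)^2$. Hence $\lambda_{m+1}=o(s)$ implies Condition 3, with sets $\mathcal X$ on which $\chi\to0$ and $T1\to1$ uniformly.

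Normalize the mean non-spiked eigenvalue to one. The two sphericity conditions of Lee et al. (2014) imply $\sum_{k>m}(\lambda_k-1)^j=o(\gamma^j)$ for $j=2$ and $j=4$, respectively. Each therefore gives $\lambda_{m+1}=o(\tau)$.

*Uniform integrability is insufficient.* Take $m=1$, $\lambda_1=1$, $p-1=n\lceil\log n\rceil$ and $\epsilon=(\log n)^{-1/4}$. Let

$$y=(1-\epsilon)^{1/2}Z+\{\epsilon(p-1)\}^{1/2}\zeta e_I.$$

Here $\xi$, $\zeta$ and the coordinates of $Z$ are independent symmetric signs, and $I$ is an independent uniform index in $\{2,\ldots,p\}$.

Then $\Sigma=I_p$, and Condition 2 holds by Hoeffding's inequality. Every unit projection of $x$ is within $o(1)$ in $L^2$ of a normalized sum of independent signs. The squared projections are therefore uniformly integrable.

Put $k=\lceil(\log n)^{1/2}\rceil$. A given index is selected at least $k$ times with probability at least $(k\tau)^{-k}/2=n^{-o(1)}$. These events are negatively correlated, so Chebyshev's inequality shows that one of them occurs with high probability. The corresponding diagonal entry of $n^{-1}XX^T$ gives $d_1/\tau\ge\{1-o(1)\}k\epsilon\to\infty$. Thus (1) fails.
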